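# Optimal Rates for Learning with Unbounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical optimal rates for kernel least-squares regression are proved for bounded kernels, and it has been suggested that a finite mean of $K(x,x)$ should be enough. We show that it is not. We determine the minimax rates, up to constants, under a $p$-th moment condition on $K(x,x)$, for every $p\ge1$, every regularity and capacity in the attainable case, and any number of unlabeled inputs. Three different rates arise, depending on whether the estimator lies in the hypothesis space and whether the model is well-specified. A Nyström stochastic gradient method with diagonal sampling is optimal among estimators in the hypothesis space. The lower bounds also apply to bounded kernels. There they show that the slow rate of spectral algorithms on hard problems cannot be improved, beyond a logarithm, by any estimator in the hypothesis space.

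## 1 Introduction

The statistical theory of kernel methods is organized around one rate. If the target has regularity $\zeta$ and the hypothesis space has capacity $\gamma$, the best possible excess risk from $n$ examples is of order $n^{-(2\zeta+1)/(2\zeta+\gamma+1)}$ [2, 3]. Fast algorithms, such as Nyström ridge regression [19] and Nyström stochastic gradient methods (NySGM) [13], are called optimal when they match this rate.

These results assume that $K(x,x)$ is bounded. This excludes linear, polynomial and other dot-product kernels on unbounded inputs, and functional linear regression with unbounded curves. The assumption looks technical, because the risk, the regularity and the capacity are all well defined once $K(x,x)$ has a finite mean. Lin and Rosasco [13, Section 4] suggested that their results might hold under this weaker condition.

In this paper, we determine what can be learned when $K(x,x)$ has $p$ moments. The picture differs from the classical one in four ways.

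- For estimators in the hypothesis space, boundedness is necessary. If $\gamma<1$, no moment condition gives the classical rate, and neither does any positive bound on the tail of $K(x,x)$, however fast it decays. With only a finite mean, there is no rate at all.
- Estimators outside the hypothesis space do polynomially better, but with only a finite mean they gain nothing from regularity. The minimax rate is then $n^{-1/(1+\gamma)}$ for every $\zeta\ge0$.
- For $p<2$, every estimator saturates: beyond some point, more regularity does not improve the rate.
- Unlabeled inputs improve the rates polynomially when $p>1$, and we find how many are needed to restore the classical rate.

The computational part of the suggestion in [13] is correct. After a change of sampling distribution, NySGM is minimax optimal among estimators in the hypothesis space for every $p$. In the range of regularities treated in [13], its cost does not increase.

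The main new idea is in the lower bounds. An input that is too rare to appear in the sample can rotate the leading eigenvectors of the covariance operator. A target can therefore be very regular for the true distribution and rough for the observed one.

Section 2 describes the setting and the algorithms. Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in Section 5 and the appendix.

## 2 Learning with Unbounded Kernels

### 2.1 Learning Problems

Let $\rho$ be a probability measure on $X\times\mathbb R$, and let $K$ be a measurable kernel whose reproducing kernel Hilbert space $H$ is separable. Write $K_x=K(x,\cdot)$. We use $\|\cdot\|$ for the norm of $H$ and for the operator norm, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

Let $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Let $f_\rho$ be the regression function, and let $f_H$ be its projection onto the closure of $H$ in $L^2(\rho_X)$. The *excess risk* of a function $f$ is
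$$\mathcal E(f)-\inf_H\mathcal E=\|f-f_\rho\|_\rho^2-\|f_H-f_\rho\|_\rho^2 .$$
For $f\in H$ it equals $\|f-f_H\|_\rho^2$. A problem is *well-specified* if $f_H=f_\rho$. An estimator is *proper* if it takes values in $H$. Ridge regression, gradient methods and their Nyström versions are proper.

We allow unlabeled inputs. The pairs $(x_i,y_i)$, $i\in[N]$, are i.i.d., and each output is revealed independently with probability $n/N$, where $3\le n\le N$. Ordinary supervised learning is the case $N=n$. Following [4], put $\tilde y_i=(N/n)y_i$ if the output is revealed, and $\tilde y_i=0$ otherwise.

For a moment index $p\ge1$, define
$$B=N^{1/p},\qquad h=B/N=N^{-(1-1/p)},\qquad \phi(x)=K_x\mathbf 1\{K(x,x)\le B\},\qquad \phi_i=\phi(x_i).$$

### 2.2 Nyström Stochastic Gradient Method with Diagonal Sampling

**Algorithm 1.** Let $m,b,T\in\mathbb N$ and $\tau=\frac1N\sum_i\|\phi_i\|^2$. If $\tau=0$ or $\tau>2$, return $0$. Otherwise put $q_i=\|\phi_i\|^2/(N\tau)$. Draw $m$ indices independently from $q$, and let $P$ be the projection onto the span of the corresponding $K_{x_i}$. Starting from $f_0=0$, compute
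$$f_{t+1}=f_t-\frac1{2b}\sum_{l=1}^b\frac{f_t(x_{j_{t,l}})-\tilde y_{j_{t,l}}}{Nq_{j_{t,l}}}\,PK_{x_{j_{t,l}}},\qquad 0\le t<T,$$
where the $j_{t,l}$ are independent draws from $q$. Return $f_T$.

This is the method of [13], with landmarks and mini-batches drawn in proportion to $K(x_i,x_i)$ instead of uniformly. Such sampling is familiar from low-rank approximation [8] and Kaczmarz-type methods [17]. Under Assumption 1 below, the truncation at $B$ discards at most one input on average.

### 2.3 An Improper Estimator

The second estimator applies the correction of Forster and Warmuth [7] to iterated ridge regression.

**Algorithm 2.** Let $\lambda>0$ and $k\in\mathbb N$. To predict at $x$, put $x_{N+1}=x$ and form
$$\mathbf K=\tfrac1{N+1}\big[\langle\phi_i,\phi_j\rangle\big]_{i,j\le N+1},\qquad \mathbf S=I-\lambda^k(\mathbf K+\lambda)^{-k}.$$
Return $\hat f(x)=(1-\mathbf S_{N+1,N+1})\sum_{i\le N}\mathbf S_{N+1,i}\,\tilde y_i$.

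### 2.4 Numerical Realizations

Algorithm 1 can be run on coefficient vectors as in [13, Section 2.3]. Counting a kernel evaluation as one operation, it takes time $O(N+m^3+Tm^2+Tbm)$.

Algorithm 2 takes polynomial time, and we have not tried to make it fast. For $k=1$, it multiplies a ridge prediction by $(1-\mathbf S_{N+1,N+1})^2$. It therefore shrinks predictions at inputs of high leverage.

## 3 Generalization Error Bounds

The following assumption replaces boundedness. For readability, all scale constants are set to one.

**Assumption 1.** For some $p\in[1,\infty)$, we have $\int K(x,x)^p\,d\rho_X\le1$. Moreover, $\mathbb E[y^2|x]\le1$ almost surely.

The *minimax risk* of a class of problems is $\sup_K\inf_{\hat f}\sup_\rho$ of the expected excess risk. Our upper bounds hold for every kernel, and our lower bounds use the linear kernel on $\ell^2$. The symbols $\lesssim$ and $\simeq$ hide constants that depend only on $p$ and on the indices $\zeta,\gamma$ introduced below.

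**Theorem 3.1.** *Let $N=n$. Consider the problems that satisfy Assumption 1 and have $f_H\in H$ with $\|f_H\|\le1$. The minimax risk is $\simeq n^{-\min(1-1/p,\,1/2)}$ for proper estimators, and $\simeq n^{-1/2}$ for arbitrary estimators.*

Thus a proper method needs two moments of $K(x,x)$ to reach the rate $n^{-1/2}$ of [13, Theorem 3.1]. With one moment, no proper method is uniformly consistent.

For the general result, let $\mathcal T=\int K_x\otimes K_x\,d\rho_X$ be the covariance operator on $H$, and let $\mathcal L$ be the integral operator of $K$ on $L^2(\rho_X)$. Assumption 1 gives $\operatorname{tr}\mathcal T\le1$.

**Assumption 2.** For some $\zeta>-1/2$, we have $f_H=\mathcal L^{\zeta+1/2}g$ with $\|g\|_\rho\le1$.

For $\zeta\ge0$, which is the attainable case, this says that $f_H=\mathcal T^\zeta g'$ for some $g'\in H$ with $\|g'\|\le1$.

**Assumption 3.** For some $\gamma\in(0,1]$, we have $\mathcal N(\lambda):=\operatorname{tr}\big(\mathcal T(\mathcal T+\lambda)^{-1}\big)\le\lambda^{-\gamma}$ for all $\lambda>0$.

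Put $\bar\zeta=\min(\zeta,1)$, and for $p\ge2$ put $\gamma_p=\gamma+\frac{1-\gamma}{p-1}$. The rates are built from four quantities:
$$\varepsilon_0=n^{-\frac{2\zeta+1}{2\zeta+\gamma+1}},\qquad \varepsilon_1=n^{-\frac1{1+\gamma}}h^{\frac{2\gamma\bar\zeta}{1+\gamma}},\qquad \varepsilon_2=h^{2\bar\zeta+1},\qquad
\varepsilon_3=\begin{cases}h^{\frac{2\zeta+1}{\zeta+1}},&p\le2,\\ N^{-\frac{2\zeta+1}{2\zeta+\gamma_p+1}},&p\ge2.\end{cases}$$

**Theorem 3.2.** *Under Assumptions 1–3 with $\zeta\ge0$, the minimax risks are as follows.*

*I) For proper estimators, the risk is $\simeq\varepsilon_0+\varepsilon_3$.*

*II) For proper estimators on well-specified problems, it is $\simeq\varepsilon_0+\varepsilon_1+\varepsilon_2$.*

*III) For arbitrary estimators, it is $\simeq\varepsilon_0+\varepsilon_1$, whether or not the problems are required to be well-specified.*

*IV) Let $N=n$, and consider well-specified problems with $\mathbb E[y^2|x]\le1$ weakened to $\operatorname{Var}(y|x)\le1$. Then the risk is $\simeq\varepsilon_0+\varepsilon_1+\varepsilon_2$, for proper and for arbitrary estimators.*

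*The lower bounds in I–III use outputs with $|y|\le1$. All the lower bounds also hold with probability at least $1/7$.*

To describe the optimal parameters, let
$$\lambda_n=n^{-\frac1{2\zeta+\gamma+1}},\qquad \varrho=\lambda_n^{2\zeta}\vee h^{2\bar\zeta},\qquad \lambda_*=(n\varrho)^{-\frac1{1+\gamma}} .$$
Rate III is attained by Algorithm 2 with $\lambda=\lambda_*$ and $k=\lceil\zeta+1/2\rceil$. The other rates are attained by Algorithm 1 with
$$T=\lceil1/\lambda\rceil,\qquad b=\Big\lceil2(2+\log T)\frac Nn\lambda^{-(2\zeta+1)}\Big\rceil,\qquad m=\Big\lceil\frac1\mu\log\frac e\mu\Big\rceil. \tag{3.1}$$
Here $\mu=\lambda$ if $\zeta\le1/2$, and $\mu=\lambda^{2(\zeta\vee1)}$ otherwise. We take $\lambda=(\varepsilon_0\vee\varepsilon_3)^{1/(2\zeta+1)}$ in case I, and $\lambda=\lambda_*\vee h$ in cases II and IV.

When $N=n$ and $\zeta\le1/2$, both choices satisfy $\lambda\ge\lambda_n$. The running time is then at most $n^{(2\zeta+3)/(2\zeta+\gamma+1)}$ up to logarithms, which is the cost obtained in [13] for bounded kernels.

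Each new term has a simple source. Unseen inputs can carry covariance of size $h$, and this can hide a rough component of norm $h^{\bar\zeta}$ in the target. The term $\varepsilon_1$ is the cost of learning that component. The term $\varepsilon_2$ is the error it causes at the unseen inputs. The term $\varepsilon_3$ appears because, in a misspecified problem, $f_H$ depends on the frequencies of the large inputs.

Comparing exponents gives the exact conditions for the classical rate.

**Corollary 3.3.** *Let $N=n$. The minimax risk is $\simeq\varepsilon_0$*

- *in case I, if and only if $\gamma=1$ and $p\ge2$;*
- *in cases II and IV, if and only if $1-\frac1p\ge\frac{1\vee\zeta}{2\zeta+\gamma+1}$;*
- *in case III, if and only if the last inequality holds or $\zeta=0$.*

The next theorem shows that faster tails do not repair case I, and that the lower bounds do not require a distribution that changes with $n$.

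**Theorem 3.4.** *Let $N=n$ and $\zeta\ge0$.*

*I) Let $\gamma<1$, and let $S:(1,\infty)\to(0,1]$ be any non-increasing function. Add to Assumptions 1–3 the condition $\rho_X\{K(x,x)\ge s\}\le S(s)$ for all $s>1$. Then the minimax risk of proper estimators, divided by $\varepsilon_0$, tends to infinity.*

*II) Take the linear kernel on $\ell^2$ and any of the cases I–III of Theorem 3.2, with rate $\varepsilon(n)$. For every sequence of estimators of the stated type and every positive sequence $a_n\to0$, the class contains a single $\rho$ whose expected excess risk exceeds $a_n\varepsilon(n)$ for infinitely many $n$.*

We finally consider the non-attainable case. Here we include $p=\infty$, which means $K(x,x)\le1$, $B=1$ and $h=1/N$.

**Theorem 3.5.** *Let $-1/2<\zeta<0$, and consider well-specified problems satisfying Assumptions 1–3. The minimax risk is $\simeq\varepsilon_0$ for arbitrary estimators and $\simeq\varepsilon_0+h^{2\zeta+1}$ for proper estimators. The same holds for $p=\infty$, with $h$ replaced by $(\log N)/N$ in the upper bound.*

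For bounded kernels and $2\zeta+1+\gamma<1$, the known rate for spectral algorithms is $n^{-(2\zeta+1)}$ up to logarithms [12], which is slower than $\varepsilon_0$. Theorem 3.5 shows that no proper estimator has a better exponent. To reach $\varepsilon_0$, a proper estimator needs $N\gtrsim n^{1/(2\zeta+\gamma+1)}$ inputs, and this many suffice up to a logarithm.

**Remark 3.6.** For $p>1$, the terms $\varepsilon_1,\varepsilon_2,\varepsilon_3$ are at most $\varepsilon_0$ once $N$ is a large enough power of $n$. For $p=1$, no finite number of unlabeled inputs changes the rates.

Exact knowledge of $\rho_X$ does restore $\varepsilon_0$, even for $p=1$. With $G(u)=u^{-1}\mathbf 1\{u\ge\lambda_n\}$ and $n$ labeled pairs, the proper estimator $G(\mathcal T)\frac1n\sum_iy_iK_{x_i}$ has squared bias at most $\lambda_n^{2\zeta+1}$ and variance at most $2\mathcal N(\lambda_n)/n$. Hence all the losses in cases I–III come from not knowing the input distribution.

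## 4 Discussions

Minimax rates under Assumptions 2 and 3 were established for bounded kernels in [3] and extended in [2]. Nyström and sketched methods attain them [12, 13, 19, 22], again for bounded kernels. Recent work removes boundedness of the regression function [22] and allows heavy-tailed noise [15], and in both cases the classical exponent survives. Table 1 shows that heavy tails of the kernel act differently.

| Kernel | Estimators and problems | Exponent $\alpha$ | Example |
|---|---|---|---|
| bounded [2, 3] | proper or arbitrary | $\alpha_0=\frac{2\zeta+1}{2\zeta+\gamma+1}$ | $6/7$ |
| $p$ moments | arbitrary | $\alpha_1=\alpha_0\wedge\frac{1+2\gamma\theta\bar\zeta}{1+\gamma}$ | $4/5$ |
| $p$ moments | proper, well-specified | $\alpha_1\wedge\theta(2\bar\zeta+1)$ | $3/5$ |
| $p$ moments | proper | $\frac{\theta(2\zeta+1)}{\zeta+1}$ if $p\le2$; $\frac{2\zeta+1}{2\zeta+\gamma_p+1}$ if $p\ge2$ | $3/10$ |

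*Table 1. Minimax rates $n^{-\alpha}$ for $N=n$ and $\zeta\ge0$, with $\theta=1-1/p$. The example is $\zeta=1$, $\gamma=1/2$, $p=5/4$.*

Unbounded inputs are usually handled by conditions that compare higher moments with the covariance operator, as in [6, 10, 18]. Such conditions limit how much of the variance in any direction can come from rare inputs. Assumption 1 constrains only the scalar $K(x,x)$, and our lower bounds show what is lost without the directional control.

The closest results concern distribution-free linear regression in dimension $d$. Forster and Warmuth [7] obtained the rate $d/n$ with an improper estimator and no assumption on the inputs. Proper estimators cannot achieve this [16, 20]. Thus the existence of a gap between the two kinds of estimator is known, and the case $\zeta=0$ of our upper bound III is essentially a regularized form of [7]. These works do not treat regularity, capacity or intermediate moments.

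For bounded kernels and $\zeta<0$, the rate $\varepsilon_0$ was attained by a truncated, hence improper, estimator in [11]. The new part of Theorem 3.5 for bounded kernels is the lower bound, which shows that leaving $H$ is necessary.

Several ingredients are borrowed. The splitting into projected bias, sample variance and computational variance follows [13]. Hiding an atom of probability about $1/N$ is standard in heavy-tailed mean estimation [5]. The passage to a single distribution follows [9, Chapter 3]. To our knowledge, the two constructions in Section 5.9 and the resulting sharp rates are new.

Our results have three limits. The upper bounds are in expectation, and the sharp dependence on a confidence level is left open. The parameters depend on $p$, $\zeta$ and $\gamma$. Finally, the lower bounds are worst-case over kernels, so particular kernels may allow faster rates.

## 5 Proofs

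### 5.1 Notation

For a positive operator $A$, write $A_\lambda=A+\lambda I$. Let $\mathcal T_{\mathbf x}=\frac1N\sum_i\phi_i\otimes\phi_i$, so that $\operatorname{tr}\mathcal T_{\mathbf x}=\tau$. Assumption 1 gives
$$\mathbb E[\tilde y|x]=f_\rho(x),\qquad \mathbb E[\tilde y^2|x]\le N/n,\qquad |f_\rho|\le1,$$
and
$$\rho_X\{K(x,x)>B\}\le\tfrac1N,\qquad \mathbb E\big[K(x,x)\mathbf 1\{K(x,x)>B\}\big]\le h,\qquad \tfrac1N\mathbb E\|\phi\|^4\le h^2\vee\tfrac1N. \tag{5.1}$$

In the upper bounds, $f$ denotes a reference element of $H$. For $\zeta\ge0$, it is $f_H=\mathcal T^\zeta g'$. For $\zeta<0$, it is $\mathcal T_\lambda^{-1}\mathbb E[yK_x]$, and the spectral theorem then gives
$$\|f-f_\rho\|_\rho^2\le\lambda^{2\zeta+1},\qquad\|f\|^2\le\lambda^{2\zeta}. \tag{5.2}$$

### 5.2 Preliminary Inequalities

The following three lemmas are proved in the appendix.

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. in $H$, with $\|\xi_1\|^2\le W$ and $\Pr(\xi_1\ne0)\le\pi$. With probability at least $1-\delta$,*
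$$\mathbb E[\xi_1\otimes\xi_1]\preceq\frac2k\sum_i\xi_i\otimes\xi_i+\frac{16W}k\log\frac{8(1+k\pi)}\delta .$$

**Lemma 5.2.** *Let $I\subset[N]$ with $|I|\ge N/3$. There is a random variable $\Lambda_I\ge0$, depending only on $(x_i)_{i\in I}$, such that*
$$\mathcal T\preceq6\mathcal T_{\mathbf x}+\Lambda_I,\qquad \mathbb E\Lambda_I^4\lesssim h^4 .$$
*Moreover, $\mathbb E\|\mathcal T_{\mathbf x}-\mathcal T\|_{HS}^4\lesssim(h\vee N^{-1/2})^4$.*

**Lemma 5.3.** *Let $A$ be a positive operator of finite rank. Suppose that $0\le\psi(u)\lesssim\lambda(1+u/\lambda)^{-2(\zeta\vee0)}$ on its spectrum. Then $\langle f,\psi(A)f\rangle\lesssim\lambda^{2\zeta+1}+\lambda D$, where one may take*

- *$D=0$ if $\zeta<0$;*
- *$D=s^{2\zeta}$ if $0\le\zeta\le1/2$ and $\mathcal T\preceq12A+s$;*
- *$D=\|A-\mathcal T\|_{HS}^{2\bar\zeta}$ if $\zeta>1/2$.*

For $\zeta>1/2$ we have $N^{-\bar\zeta}\le\lambda_n^{2\zeta}$, and therefore
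$$(h\vee N^{-1/2})^{2\bar\zeta}\le\varrho. \tag{5.3}$$

### 5.3 Error Decomposition

In Sections 5.3–5.7 we run Algorithm 1 with the parameters (3.1), for some $\lambda\in[h,1]$.

The variable $\tau$ is a sum of independent terms in $[0,h]$, and its mean is at most one. By Chernoff's bound, $\Pr(\tau>2)\le e^{-1/(3h)}\lesssim\lambda^{2\zeta+1}$. On this event the excess risk is at most one. From now on, all quantities are restricted to the event $\tau\le2$. If $\tau=0$, we put $P=0$ and $f_t=0$.

Let
$$A=P\mathcal T_{\mathbf x}P,\qquad\hat\mu=\|(I-P)\mathcal T_{\mathbf x}(I-P)\|.$$
For $j$ drawn from $q$, the vector $\sqrt\tau\phi_j/\|\phi_j\|$ has squared norm at most $2$ and second moment $\mathcal T_{\mathbf x}$. Apply Lemma 5.1 to the $m$ landmarks and compress by $I-P$. Given the sample, this shows that $\hat\mu\le\frac{32}m\log\frac{8(1+m)}\delta$ with probability at least $1-\delta$. Integrating the tail gives
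$$\mathbb E[\hat\mu^4\,|\,\text{sample}]\lesssim\mu^4\le\lambda^4. \tag{5.4}$$

Split $[N]$ into two sets $I_1,I_2$, each of size at least $N/3$, and put $\Lambda=\Lambda_{I_1}\wedge\Lambda_{I_2}$. Since $\mathcal T_{\mathbf x}\preceq2A+2\hat\mu$, we have
$$\mathcal T\preceq12A+12\hat\mu+\Lambda,\qquad \mathcal T_\lambda\preceq\Gamma A_\lambda,\quad\text{where }\Gamma=12+\frac{12\hat\mu+\Lambda}\lambda. \tag{5.5}$$
By Lemma 5.2 and (5.4), $\mathbb E\Gamma^4\lesssim1$. Also, if $U\ge0$ depends only on the data in $I_1$, or only on the data in $I_2$, then
$$\mathbb E[\Gamma^2U]\lesssim\mathbb EU. \tag{5.6}$$
To see this, first integrate over the landmarks using (5.4). Then bound $\Lambda$ by the variable of the other half, which is independent of $U$.

Let $\mathbb E_J$ denote expectation over the mini-batches, and let $g_t=\mathbb E_Jf_t$. Define
$$r(u)=(1-u/2)^T,\qquad\psi(u)=(u+\lambda)r(u)^2,\qquad Z=\frac1N\sum_i(\tilde y_i-f(x_i))\phi_i .$$

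**Proposition 5.4.** *We have*
$$\mathbb E_J\|f_T-f\|_\rho^2\lesssim\Gamma^2\Big(\langle f,\psi(A)f\rangle+\|\mathcal T_\lambda^{-1/2}Z\|^2+\mathbb E_J\|A_\lambda^{1/2}(f_T-g_T)\|^2\Big).$$

*Proof.* By (5.5), the left side is at most
$$\Gamma\|A_\lambda^{1/2}(g_T-f)\|^2+\Gamma\,\mathbb E_J\|A_\lambda^{1/2}(f_T-g_T)\|^2 .$$
The stochastic gradients are unbiased, so $g_{t+1}=g_t-\frac12\big(Ag_t-P\mathcal T_{\mathbf x}f-PZ\big)$. Put $G(u)=(1-r(u))/u$. Then
$$f-g_T=r(A)f-G(A)P\mathcal T_{\mathbf x}(I-P)f-G(A)PZ .$$
On $[0,2]$ we have $uG(u)\le1$ and $(u+\lambda)G(u)\le2$. Apply $A_\lambda^{1/2}$ to the three terms.

The first has squared norm $\langle f,\psi(A)f\rangle$. For the second, note that $\|A_\lambda^{1/2}G(A)P\mathcal T_{\mathbf x}^{1/2}\|^2=\|A_\lambda G(A)^2A\|\le2$. Since $\psi(A)\succeq\lambda(I-P)$, its squared norm is at most
$$2\hat\mu\|(I-P)f\|^2\le2(\hat\mu/\lambda)\langle f,\psi(A)f\rangle .$$
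The third has squared norm at most $4\|A_\lambda^{-1/2}Z\|^2\le4\Gamma\|\mathcal T_\lambda^{-1/2}Z\|^2$. ∎

### 5.4 Projected Bias

**Proposition 5.5.** *We have $\mathbb E[\Gamma^2\langle f,\psi(A)f\rangle]\lesssim\lambda^{2\zeta+1}+\lambda\varrho\,\mathbf 1\{\zeta>1/2\}$.*

*Proof.* Since $\psi(u)\le(u+\lambda)e^{-u/\lambda}$ on $[0,2]$, Lemma 5.3 applies. By the Cauchy–Schwarz inequality, it suffices to bound $(\mathbb ED^2)^{1/2}$.

For $0\le\zeta\le1/2$, take $s=12\hat\mu+\Lambda$, as allowed by (5.5). Then $(\mathbb ED^2)^{1/2}\lesssim\lambda^{2\zeta}$.

For $\zeta>1/2$, use
$$\|A-\mathcal T_{\mathbf x}\|_{HS}\le2\|(I-P)\mathcal T_{\mathbf x}\|_{HS}\le2\sqrt{\hat\mu\tau}.$$
Lemma 5.2, (5.3) and (5.4) give $(\mathbb ED^2)^{1/2}\lesssim\varrho+\mu^{\bar\zeta}=\varrho+\lambda^{2\zeta}$. ∎

### 5.5 Sample Variance

**Proposition 5.6.** *We have $\mathbb E[\Gamma^2\|\mathcal T_\lambda^{-1/2}Z\|^2]\lesssim\lambda^{-\gamma}/n+V$, where*

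- *$V=\lambda^{2\zeta+1}$ for well-specified problems;*
- *$V=h^2/\lambda$ for general problems with $\zeta\ge0$ and $p\le2$;*
- *$V=\lambda^{-\gamma_p}/N$ for general problems with $\zeta\ge0$ and $p>2$.*

*Proof.* Put $\xi=(\tilde y-f(x))\phi(x)$ and $\ell(x)=\|\mathcal T_\lambda^{-1/2}\phi(x)\|^2$. Then $\mathbb E\ell\le\lambda^{-\gamma}$ and $\ell\le\|\phi\|^2/\lambda\le N$. Splitting $Z$ into its two halves and using (5.6), it suffices to bound
$$\|\mathcal T_\lambda^{-1/2}\mathbb E\xi\|^2+\frac1N\mathbb E\big[(\tilde y-f(x))^2\ell(x)\big]. \tag{5.7}$$

For any $g\in L^2(\rho_X)$, we have $\|\mathcal T_\lambda^{-1/2}\mathbb E[g(x)K_x]\|\le\|g\|_\rho$. We also have $\mathbb E[(\tilde y-f(x))^2|x]\le N/n+(f_\rho(x)-f(x))^2$. Hence (5.7) is at most $\lambda^{-\gamma}/n+2\|f_\rho-f\|_\rho^2$. For well-specified problems the last term is zero if $\zeta\ge0$, and it is bounded by (5.2) otherwise.

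For general problems, $f=f_H$ satisfies $\mathbb E[(y-f(x))K_x]=0$ and $|f(x)|\le\|K_x\|$. Thus $\mathbb E\xi$ comes only from the discarded inputs, and (5.1) gives $\|\mathbb E\xi\|\le2h$. So (5.7) is at most
$$\frac{4h^2}\lambda+\frac{2\lambda^{-\gamma}}n+\frac2N\mathbb E\big[\|\phi\|^2\ell\big].$$
If $p\le2$, the last term is at most $2h^2/\lambda$ by (5.1).

If $p>2$, put $W=\lambda^{-(1-\gamma)/(p-1)}$ and split according to whether $K(x,x)\le W$. This gives
$$\mathbb E\big[\|\phi\|^2\ell\big]\le W\lambda^{-\gamma}+W^{2-p}/\lambda=2\lambda^{-\gamma_p}.$$
Finally, $\lambda\ge h$ implies $W\le B$. Therefore $h^2/\lambda=B^{2-p}/(\lambda N)\le\lambda^{-\gamma_p}/N$. ∎

### 5.6 Computational Variance

**Proposition 5.7.** *We have $\mathbb E[\Gamma^2\|A_\lambda^{1/2}(f_T-g_T)\|^2]\lesssim\lambda^{2\zeta+1}$.*

*Proof.* Let $\mathcal E_{\mathbf z}(g)=\frac1N\sum_i(\langle g,\phi_i\rangle-\tilde y_i)^2$ and $v_t=\mathbb E_J\|A_\lambda^{1/2}(f_t-g_t)\|^2$. Let $M_s$ be the projected mini-batch gradient at step $s$, minus its conditional mean. Then
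$$f_t-g_t=-\frac12\sum_{s<t}(I-A/2)^{t-1-s}M_s ,$$
and the terms are martingale differences. By the choice of $q$,
$$\mathbb E_J\|M_s\|^2\le\frac\tau b\,\mathbb E_J\mathcal E_{\mathbf z}(f_s)\le\frac2b\big(\mathcal E_{\mathbf z}(g_s)+v_s\big)\le\frac2b\big(\mathcal E_{\mathbf z}(0)+v_s\big).$$
The last step holds because $\|A\|\le2$, so the iteration $g_s$ does not increase $\mathcal E_{\mathbf z}$.

On $[0,2]$ we have $u(1-u/2)^{2j}\le2/(2j+1)$. Together with $\lambda T\le2$, this gives
$$v_t\le\frac{2+\log T}b\Big(\mathcal E_{\mathbf z}(0)+\max_{s<t}v_s\Big),\qquad t\le T.$$
By (3.1) and induction, $v_T\le\frac nN\mathcal E_{\mathbf z}(0)\lambda^{2\zeta+1}$. Now split $\mathcal E_{\mathbf z}(0)$ into two halves, and use (5.6) together with $\mathbb E\tilde y^2\le N/n$. ∎

### 5.7 Deriving Total Error Bounds

By Propositions 5.4–5.7 and (5.2), for every $\lambda\in[h,1]$ the expected excess risk of Algorithm 1 is
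$$\lesssim\lambda^{2\zeta+1}+\lambda\varrho\,\mathbf 1\{\zeta>1/2\}+\lambda^{-\gamma}/n+V. \tag{5.8}$$

*Upper bound in Theorem 3.2 I.* Here $\lambda\ge\lambda_n$, so $\lambda^{-\gamma}/n\le\lambda^{2\zeta+1}$.

If $p\le2$, then $\lambda\ge h^{1/(\zeta+1)}$. This gives $\lambda\ge h$, $V\le\lambda^{2\zeta+1}$ and $\varrho\le\lambda^{2\zeta}$.

If $p>2$, then $\lambda\ge N^{-1/(2\zeta+\gamma_p+1)}$. This gives $V\le\lambda^{2\zeta+1}$, and it gives $\lambda\ge h$ because $\gamma_p\ge1/(p-1)$. For $\zeta>1/2$ we have $\varrho=\lambda_n^{2\zeta}$, since $h\le N^{-1/2}$.

In both cases (5.8) is $\lesssim\lambda^{2\zeta+1}=\varepsilon_0\vee\varepsilon_3$.

*Upper bounds in Theorem 3.2 II and IV.* By definition,
$$\lambda_*\le\lambda_n,\qquad \lambda_*\varrho=\lambda_*^{-\gamma}/n=\varepsilon_0\vee\varepsilon_1. \tag{5.9}$$
For $\lambda=\lambda_*\vee h$ we have $\lambda^{2\zeta}\le\varrho$, so (5.8) is $\lesssim(\lambda_*+h)\varrho$. If $\varrho=h^{2\bar\zeta}$, then $h\varrho=\varepsilon_2$. Otherwise $h\le\lambda_n=\lambda_*$. This proves II.

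In case IV, the same proof uses only $\operatorname{Var}(y|x)\le1$ and $\mathbb Ey^2\le2$.

*Upper bound for proper estimators in Theorem 3.5.* Take $\lambda=\lambda_n\vee h$ in (5.8). For $p=\infty$, the first assertion of Lemma 5.2 follows directly from Lemma 5.1, with $h$ replaced by $(\log N)/N$. The second assertion is not needed. ∎

### 5.8 Error Bounds for the Improper Estimator

Let $(x_{N+1},\tilde y_{N+1})$ be one more independent observation. In this subsection, put
$$A=\frac1{N+1}\sum_{i\le N+1}\phi_i\otimes\phi_i,\qquad r(u)=\Big(\frac\lambda{u+\lambda}\Big)^k,\qquad\psi(u)=(u+\lambda)r(u)^2 .$$

**Proposition 5.8.** *For every $\lambda>0$, Algorithm 2 satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f)\le\mathbb E\langle f,\psi(A)f\rangle+\frac{2k\,\mathcal N(\lambda)}n+\frac1N .$$

*Proof.* Put $c_i=1-\mathbf S_{ii}\in[0,1]$ and $s_i=\sum_{j\ne i}\mathbf S_{ij}\tilde y_j$. As in [7],
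$$(\tilde y_i-c_is_i)^2-(c_i\tilde y_i-s_i)^2=(1-c_i^2)(\tilde y_i^2-s_i^2)\le2\mathbf S_{ii}\tilde y_i^2 .$$
Here $c_i\tilde y_i-s_i$ is the $i$-th entry of $r(\mathbf K)\tilde{\mathbf y}$. By exchangeability,
$$\mathbb E\big(\tilde y_{N+1}-\hat f(x_{N+1})\big)^2\le\frac{\mathbb E\|r(\mathbf K)\tilde{\mathbf y}\|_2^2}{N+1}+\frac2n\,\mathbb E\operatorname{tr}\mathbf S .$$
We have $\operatorname{tr}\mathbf S\le k\operatorname{tr}(AA_\lambda^{-1})$. The last trace is concave and increasing in $A$, and $\mathbb EA\preceq\mathcal T$. Hence $\mathbb E\operatorname{tr}\mathbf S\le k\mathcal N(\lambda)$.

For $0<r<1$ and real $\alpha,\beta$, the Cauchy–Schwarz inequality gives
$$r^2(\alpha+\beta)^2\le\beta^2+\frac{r^2}{1-r^2}\,\alpha^2 .$$
Apply this in an eigenbasis of $\mathbf K$, where $\alpha$ is a coordinate of $(\langle f,\phi_i\rangle)_i$ and $\alpha+\beta$ is the same coordinate of $\tilde{\mathbf y}$. On the null space of $\mathbf K$ we have $\alpha=0$. Elsewhere, $1-r(u)^2\ge u/(u+\lambda)$. Therefore
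$$\frac{\|r(\mathbf K)\tilde{\mathbf y}\|_2^2}{N+1}\le\frac1{N+1}\sum_i(\tilde y_i-\langle f,\phi_i\rangle)^2+\langle f,\psi(A)f\rangle .$$

Risk differences are the same for $\tilde y$ and for $y$, because both have regression function $f_\rho$. Finally, (5.1) and $|f_\rho|\le1$ show that the risk of $x\mapsto\langle f,\phi(x)\rangle$ is at most $\mathcal E(f)+1/N$. ∎

*Upper bounds for arbitrary estimators in Theorems 3.2 III and 3.5.* With $k=\lceil\zeta+1/2\rceil$, the function $\psi$ satisfies the hypothesis of Lemma 5.3. Also $A\succeq\mathcal T_{\mathbf x}/2$ and $\|A-\mathcal T_{\mathbf x}\|_{HS}\le2h$.

For $\zeta\ge0$, Lemmas 5.2 and 5.3 and (5.3) give $\mathbb E\langle f,\psi(A)f\rangle\lesssim\lambda^{2\zeta+1}+\lambda\varrho$. Take $\lambda=\lambda_*$ and use (5.9). For $\zeta<0$, take $\lambda=\lambda_n$ and use Lemma 5.3 and (5.2). ∎

### 5.9 Lower Bounds

We use the linear kernel on $\ell^2$, restricted to the unit ball when $p=\infty$. Let $e',e'',e_1,e_2,\dots$ be orthonormal vectors. For $d\in\mathbb N$ and $\omega\in\{\pm1\}^d$, put
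$$c=64^{-1/\gamma},\qquad\lambda_{(d)}=c^2d^{-1/\gamma},\qquad v_\omega=d^{-1/2}\sum_{j\le d}\omega_je_j .$$
Each distribution $\rho_\omega$ below has finitely many atoms. Any probability not assigned goes to $(x,y)=(0,0)$. To verify Assumption 3, it suffices to check that $\operatorname{tr}\mathcal T^\gamma\le1$, because $u/(u+t)\le(u/t)^\gamma$.

We use Assouad's argument in the following form.

**Lemma 5.9.** *Suppose that the laws of the data under $\rho_\omega$ and $\rho_{\omega'}$ are within total variation distance $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Suppose that an estimator determines a vector $\hat w$ such that its excess risk under each $\rho_\omega$ is at least $L\|\hat w-av_\omega\|^2$, where $a>0$. Let $F$ be the fraction of $j\le d$ with $\operatorname{sign}\hat w_j\ne\omega_j$. Then the excess risk is at least $La^2F$, and $\mathbb EF\ge1/4$ when $\omega$ is uniform.*

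*Proof.* Each wrong sign contributes at least $a^2/d$ to the squared norm. Any test between two laws at distance at most $1/2$ has average error at least $1/4$. ∎

For some $\omega$, the expected excess risk is therefore at least $La^2/4$. Since $F\le1$, the excess risk is also at least $La^2/8$ with probability at least $1/7$.

**The classical term.** Give probability $1/(4d)$ to each input $2\sqrt{\lambda d}\,e_j$, $j\le d$. We call these the *coordinate atoms*. Let $f_\rho=av_\omega$, and let $y=\pm1$ with conditional mean $f_\rho(x)$. For any estimator, put $\hat w_j=\hat f(2\sqrt{\lambda d}\,e_j)/(2\sqrt{\lambda d})$. Its excess risk is at least $\lambda\|\hat w-av_\omega\|^2$.

For $0\le\eta\le1/2$, the Kullback–Leibler divergence between random signs with means $\eta$ and $-\eta$ is at most $3\eta^2$. So neighboring laws of the data have divergence at most $3n\lambda a^2/d$ when $2a\sqrt\lambda\le1/2$. By Pinsker's inequality, they are within total variation distance $1/4$ if
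$$2a\sqrt\lambda\le1/2,\qquad n\lambda a^2\le d/24. \tag{5.10}$$
Take $d=\lceil\lambda_n^{-\gamma}\rceil$, $\lambda=\lambda_{(d)}$ and $a=\lambda^\zeta/8$. Then (5.10) and Assumptions 1–3 hold. This gives the lower bound $\lambda a^2\simeq\varepsilon_0$ for every $\zeta>-1/2$.

**First construction: an unseen input rotates the eigenvectors.** Put
$$s=c^2h,\qquad\pi=\frac1{16N},\qquad\sigma=\begin{cases}ch,&\zeta\le1,\\ c,&\zeta>1.\end{cases}$$
Let $0\le\lambda\le\lambda_{(d)}\wedge c\sigma$. In addition to the coordinate atoms, use the inputs $2\sqrt\sigma\,e'$ and $2\sqrt{2\sigma}\,e''$, each with probability $1/4$. Use also the *rare input*
$$\sqrt{s/\pi}\,(e'+e''+v_\omega),\qquad\text{with probability }\pi .$$
The rare input has squared norm $48c^2B\le B$, and all the others have squared norm at most $1/8$. Hence the moment condition holds.

The span of $e',e'',v_\omega$ is invariant under $\mathcal T$. In this basis, $\mathcal T$ has the matrix
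$$\operatorname{diag}(\sigma,2\sigma,\lambda)+s\,\mathbf 1\mathbf 1^\top ,$$
which does not depend on $\omega$. Its two largest eigenvalues lie in $[\sigma,3\sigma]$. Its smallest eigenvalue $\nu$ satisfies $\nu\le\lambda+s\le\sigma/32$. On the rest of the span of $e_1,\dots,e_d$, the operator $\mathcal T$ equals $\lambda$. Thus $\operatorname{tr}\mathcal T^\gamma\le1$.

The eigenvector for $\nu$ has a nonzero last coordinate, because $\nu<\sigma$. Write it as $z=(z_1,z_2,1)$, and put $\Sigma=z_1+z_2+1$. The eigenvalue equations are
$$z_1=-\frac{s\Sigma}{\sigma-\nu},\qquad z_2=-\frac{s\Sigma}{2\sigma-\nu},\qquad\nu=\lambda+s\Sigma .$$
Since $s\le\sigma/64$, they imply $\Sigma\in[1/2,1]$. Consequently
$$\nu\ge s/2,\qquad\frac s{4\sigma}\le z_2-z_1\le\frac s\sigma. \tag{5.11}$$

Define the target by
$$f_\omega=\frac{\sigma^\zeta}8\Big((1-z_2)\,e'+(z_1-1)\,e''+(z_2-z_1)\,v_\omega\Big).$$
It has three properties.

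1. It is orthogonal to $z$, so it lies in the span of the two leading eigenvectors. Since $\|f_\omega\|\le\sigma^\zeta/4$, Assumption 2 holds.
2. It is orthogonal to $\mathbf 1$, so it vanishes at the rare input.
3. Its coefficient on $v_\omega$ is $a=\sigma^\zeta(z_2-z_1)/8$. By (5.11), $a\simeq h^{\bar\zeta}$ and $a\le h^{\bar\zeta}$. Its other two coefficients do not depend on $\omega$.

For $\zeta<0$ we will only use $\lambda=0$. In all cases, then, $|f_\omega|\le1$ at every atom. Let $y=\pm1$ with conditional mean $f_\omega(x)$, so that the problem is well-specified.

Replacing the rare atom by $(0,0)$ changes each law of the data by at most $1/16$ in total variation. After this replacement, $\omega$ affects only the outputs at the coordinate atoms. So the total variation condition of Lemma 5.9 holds under (5.10).

*The term $\varepsilon_1$.* We may assume $\varepsilon_1>\varepsilon_0$, that is, $h^{\bar\zeta}>\lambda_n^\zeta$. Take
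$$d=\big\lceil(nh^{2\bar\zeta})^{\gamma/(1+\gamma)}\big\rceil,\qquad\lambda=\lambda_{(d)} .$$
Then $d^{-1/\gamma}\le\lambda_n$, and $\lambda_n<h$ if $\zeta\le1$. Hence $\lambda\le c\sigma$. Also $n\lambda a^2\le c^2d$, so (5.10) holds. The coordinate atoms give the lower bound $\lambda a^2\simeq\varepsilon_1$ for arbitrary estimators.

*The term $\varepsilon_2$ for proper estimators.* Take $d=1$ and $\lambda=0$. By (5.11), any $\hat f\in H$ has excess risk at least $\frac s2(\langle\hat f,e_1\rangle-a\omega_1)^2$. Lemma 5.9 gives the lower bound $sa^2\simeq h^{2\bar\zeta+1}$. This argument also covers $\zeta<0$ and $p=\infty$, which completes the proof of Theorem 3.5.

*The term $\varepsilon_2$ in case IV.* Take $d=1$ and $\lambda=s$. Replace the coordinate atom by a second rare input $\sqrt{s/\pi}\,e_1$, with probability $\pi$ and output $y=f_\omega(x)$. This leaves $\mathcal T$ unchanged and preserves the moment condition. The two laws of the data are within distance $1/4$. The error of an arbitrary estimator at the new input gives the lower bound $sa^2\simeq\varepsilon_2$.

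**Second construction: the frequencies of large inputs determine the target.** Use the following atoms:

- the input $2\sqrt c\,e'$, with probability $1/4$ and output $c^{\zeta+1}$;
- the coordinate atoms, with output $0$;
- the inputs $\sqrt{W/2}\,(e'\pm e_j)$, $j\le d$, with probabilities $\pi(1\pm\eta\omega_j)/(2d)$ and output $0$.

Put $M=\pi W/2$ and $\iota=M\eta/\sqrt d$. We require
$$0<\lambda\le\lambda_{(d)},\qquad M\le\lambda d,\qquad \iota=\tfrac12\lambda^{\zeta+1},\qquad \pi,\ \eta,\ \pi W^p\le\tfrac12,\qquad N\pi\eta^2\le\tfrac d{24}. \tag{5.12}$$
Then Assumption 1 holds. Neighboring laws of the data have divergence at most $3N\pi\eta^2/d\le1/8$.

Let $\lambda'=\lambda+M/d\in[\lambda,2\lambda]$. On the span of $e'$ and $v_\omega$,
$$\mathcal T=\begin{pmatrix}c+M&\iota\\ \iota&\lambda'\end{pmatrix}\succeq\begin{pmatrix}c&0\\0&\lambda\end{pmatrix}.$$
On the rest of the span of $e_1,\dots,e_d$, the operator $\mathcal T$ equals $\lambda'$. The displayed block has one eigenvalue in $[c,2c]$ and one in $[\lambda,2\lambda]$. Hence $\operatorname{tr}\mathcal T^\gamma\le1$.

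The unit eigenvector of the smaller eigenvalue has $e'$-coordinate at most $2\iota/c$ in absolute value. Since $\mathbb E[yx]=\frac12c^{\zeta+3/2}e'$ and $f_H=\mathcal T^{-1}\mathbb E[yx]$, we obtain
$$\|\mathcal T^{-\zeta}f_H\|\le\tfrac12c^{\zeta+3/2}\Big(c^{-\zeta-1}+\frac{2\iota}c\lambda^{-\zeta-1}\Big)\le1 .$$
Explicitly, $f_H=c_0\big(e'-(\iota/\lambda')v_\omega\big)$, where $c_0\simeq1$ does not depend on $\omega$.

For a proper estimator, let $\hat w$ be minus its projection onto the span of $e_1,\dots,e_d$. Lemma 5.9 applies with $L=\lambda$ and $a=c_0\iota/\lambda'$. So whenever (5.12) holds, the minimax risk of proper estimators is
$$\gtrsim\iota^2/\lambda\simeq\lambda^{2\zeta+1}.$$

*The term $\varepsilon_3$ for $p\le2$.* Take
$$d=1,\qquad\pi=\frac1{16N},\qquad\eta=\frac12,\qquad\lambda=c^2h^{1/(\zeta+1)},\qquad M=\lambda^{\zeta+1}.$$
Then $W=2M/\pi\le B$, and (5.12) holds. The lower bound is $\simeq\varepsilon_3$.

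*The term $\varepsilon_3$ for $p>2$.* Given $d$ and $W\ge1$, take
$$\lambda=\lambda_{(d)},\qquad M=\lambda d,\qquad\pi=2M/W,\qquad\eta=\lambda^\zeta/(2\sqrt d).$$
Then $\pi W^p=2c^2d^{1-1/\gamma}W^{p-1}$ and $N\pi\eta^2=N\lambda^{2\zeta+1}/(2W)$. So (5.12) holds provided that
$$W^{p-1}\le d^{(1-\gamma)/\gamma},\qquad W\,d^{(2\zeta+\gamma+1)/\gamma}\ge N. \tag{5.13}$$
Take $d=\lceil N^{\gamma/(2\zeta+\gamma_p+1)}\rceil$, and choose $W$ to give equality in the first condition. The second condition then holds, and the lower bound is $d^{-(2\zeta+1)/\gamma}\simeq\varepsilon_3$.

This completes the proof of Theorem 3.2. Theorem 3.1 is the case $\zeta=0$, $\gamma=1$. ∎

### 5.10 Proof of Theorem 3.4

*Part I.* Fix $W>1$, and use the last family above with $d=\lceil(n/W)^{\gamma/(2\zeta+\gamma+1)}\rceil$. Since $\gamma<1$, condition (5.13) holds for all large $n$, whatever the value of $p$. Also $\pi\to0$, so that $\pi\le S(W)$ for large $n$ and the tail condition holds.

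The minimax risk is therefore $\gtrsim W^{(2\zeta+1)/(2\zeta+\gamma+1)}\varepsilon_0$ for large $n$, with a constant that does not depend on $W$. Since $W$ is arbitrary, the claim follows.

*Part II.* Put $w_k=2^{-k/\gamma}$, and choose an increasing sequence $n_k$ with $a_{n_k}\le w_k^{2\zeta+3}/k$. For each $k$, take the family from Section 5.9 that gives the largest term of $\varepsilon(n_k)$, with covariance $\mathcal T_k$ and target $f_{H,k}$. Place these families in mutually orthogonal subspaces of $\ell^2$. Mix them with weights $w_k$, and multiply the outputs of the $k$-th family by $w_k^{\zeta+1}$.

The mixture has covariance $\bigoplus_kw_k\mathcal T_k$ and target $\bigoplus_kw_k^{\zeta+1}f_{H,k}$. It satisfies Assumptions 1–3, because each of $\sum w_k$, $\sum w_k^2$ and $\sum w_k^\gamma$ is at most one. It is well-specified if the families are.

Let $F_k\in[0,1]$ be the expected fraction of wrong signs in the $k$-th block at sample size $n_k$, viewed as a function of all the sign vectors. The expected excess risk at that sample size is $\gtrsim w_k^{2\zeta+3}\varepsilon(n_k)F_k$.

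Given the other blocks, a sample from the mixture can be simulated from a sample of the $k$-th family. So Lemma 5.9 gives $\mathbb EF_k\ge1/4$ when all signs are independent and uniform. By Fatou's lemma applied to $1-F_k$, some choice of signs has $\limsup_kF_k\ge1/4$. The corresponding distribution has the required property. ∎

## Appendix A. Proofs for Subsection 5.2

We use the operator Bernstein inequality [14, 21], in the form given in [13, Lemma A.2]. Let $X_1,\dots,X_k$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|X_1\|\le L$ and $\mathbb EX_1^2\preceq\mathcal V$, where $\mathcal V$ is trace class. Then, with probability at least $1-\delta$,
$$\Big\|\frac1k\sum_iX_i\Big\|\le\frac{2L\beta}{3k}+\sqrt{\frac{2\|\mathcal V\|\beta}k},\qquad\beta=\log\frac{4\operatorname{tr}\mathcal V}{\|\mathcal V\|\delta}.$$

*Proof of Lemma 5.1.* Let $C=\mathbb E[\xi_1\otimes\xi_1]$, $\beta'=\log(8(1+k\pi)/\delta)$ and $s=16W\beta'/k$. If $\|C\|\le s$, there is nothing to prove. Otherwise put
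$$X_i=C_s^{-1/2}(C-\xi_i\otimes\xi_i)C_s^{-1/2}.$$
We may take $L=W/s$ and $\mathcal V=LCC_s^{-1}$. Then $L/2\le\|\mathcal V\|\le L$ and $\operatorname{tr}\mathcal V\le LW\pi/s$, so that $\beta\le\beta'$.

With probability at least $1-\delta$, the mean of the $X_i$ therefore has norm at most $\frac1{24}+\frac1{\sqrt8}<\frac12$. This gives $C-\frac1k\sum_i\xi_i\otimes\xi_i\preceq\frac12(C+s)$, which is the claim. ∎

*Proof of Lemma 5.2.* For $j\ge0$, let $S_j=\{x:2^{-j-1}B<K(x,x)\le2^{-j}B\}$. Markov's inequality gives $\rho_X(S_j)\le2^{(j+1)p}/N$. Apply Lemma 5.1 to the vectors $K_{x_i}\mathbf 1\{x_i\in S_j\}$, $i\in I$, with failure probability $2^{-j-1}\delta$. The additive term is
$$\lesssim2^{-j}h\big(j+1+\log(1/\delta)\big).$$
Sum these inequalities over $j$. By (5.1), the discarded inputs contribute at most $h$ to $\mathcal T$. Since $|I|\ge N/3$, with probability at least $1-\delta$ we have
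$$\mathcal T\preceq\frac6N\sum_{i\in I}\phi_i\otimes\phi_i+C_p\,h\log\frac e\delta .$$
Let $\Lambda_I$ be the smallest nonnegative number that can replace the last term. Integrating its tail proves the first assertion.

For the second, let $Y_i=\phi_i\otimes\phi_i-\mathbb E\mathcal T_{\mathbf x}$ and $\Delta=h\vee N^{-1/2}$. Then $\|Y_i\|_{HS}\le2B$, and $\mathbb E\|Y_i\|_{HS}^2\le N\Delta^2$ by (5.1). Expanding the fourth power gives
$$\mathbb E\Big\|\frac1N\sum_iY_i\Big\|_{HS}^4\le\frac{\mathbb E\|Y_1\|_{HS}^4}{N^3}+\frac{3\big(\mathbb E\|Y_1\|_{HS}^2\big)^2}{N^2}\le7\Delta^4 .$$
Finally, $\|\mathcal T-\mathbb E\mathcal T_{\mathbf x}\|_{HS}\le h$. ∎

*Proof of Lemma 5.3.* We use three standard facts about positive compact operators $C$ and $C'$. They follow from the matrix case [1] by finite-rank approximation.

- For $0\le t\le1$, $C\preceq C'$ implies $C^t\preceq C'^t$. This remains true when a multiple of the identity is added to $C'$.
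- For $0<t\le1$, we have $\|C^t-C'^t\|\le\|C-C'\|^t$.
- For an $L$-Lipschitz function $\chi$, we have $\|\chi(C)-\chi(C')\|_{HS}\le L\|C-C'\|_{HS}$.

If $\zeta<0$, the claim follows from $\psi\lesssim\lambda$ and (5.2).

If $0\le\zeta\le1/2$, the first fact gives
$$\langle f,\psi(A)f\rangle\le\|\psi(A)^{1/2}\mathcal T^{2\zeta}\psi(A)^{1/2}\|\le\sup_u\psi(u)(12u+s)^{2\zeta}\lesssim\lambda^{2\zeta+1}+\lambda s^{2\zeta}.$$

If $\zeta>1/2$, put $\chi(u)=(u\wedge1)^\zeta$, so that $f=\chi(\mathcal T)g'$. The second and third facts give $\|\chi(\mathcal T)-\chi(A)\|\lesssim\|A-\mathcal T\|_{HS}^{\bar\zeta}$. Hence
$$\langle f,\psi(A)f\rangle\le2\|\psi(A)\chi(A)^2\|+2\|\psi(A)\|\,\|\chi(\mathcal T)-\chi(A)\|^2\lesssim\lambda^{2\zeta+1}+\lambda\|A-\mathcal T\|_{HS}^{2\bar\zeta}.\qquad∎$$
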